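# Oracle complexity of Polyak–Łojasiewicz minimization with low-rank Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank Hessian approximations are used to speed up nonconvex optimization, but the convergence guarantee of the Nyström-enhanced RSAV method assumes convexity as well as the Polyak–Łojasiewicz (PL) condition. We determine how much low rank can help without convexity. Suppose that $f$ is PL with constant $\mu$, and that at every point its Hessian has at most $m$ eigenvalues in $(\nu,L]$ and all others in $[-\nu,\nu]$. If $m$ and $\nu/\mu$ exceed absolute constants, reducing the objective gap from $\Delta$ to $\varepsilon$ takes
$$\Theta\Big(\frac{\nu}{\mu}\min\Big\{m,\sqrt{L/\nu}\Big\}\log\frac{\Delta}{\varepsilon}\Big)$$
queries, up to an additive start-up cost $O(m\log(L/\nu))$. The upper bound is deterministic, uses only values and gradients, and needs no Lipschitz continuity of the Hessian. The lower bound holds for randomized methods with exact Hessians, even if the Hessian has rank at most $m$ and at most two negative eigenvalues. In particular, when negative curvature is unrestricted, gradient descent is optimal for PL functions of constant Hessian rank.

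## 1. Introduction

This paper concerns the problem
$$\min_{\theta\in\mathbb R^d}f(\theta),$$
where $f$ is twice continuously differentiable, possibly nonconvex, and PL with constant $\mu$. If $\nabla f$ is $L$-Lipschitz, gradient descent reduces the objective gap from $\Delta$ to $\varepsilon$ in $O((L/\mu)\log(\Delta/\varepsilon))$ steps [2]. In applications such as physics-informed neural networks, $L/\mu$ is very large, while only a few Hessian eigenvalues are comparable to $L$. It is natural to try to remove these outliers by a low-rank preconditioner.

Sagawa, Furihata, and Miyatake [1] do this within the relaxed scalar auxiliary variable (RSAV) framework. Their N-RSAV method builds a Nyström approximation of the Hessian with negative eigenvalues truncated, and an adaptive variant reuses it over several steps. The method performs well in nonconvex experiments. Its guarantee, however, assumes convexity, and the proved rate does not depend on the rank. In support of the assumption, the authors note that most negative eigenvalues disappear early in training. This leaves a basic question: under the PL condition, does an effectively low-rank Hessian permit acceleration at all?

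We show that the answer is governed by the size of the negative eigenvalues, however few they are. With $m$ outliers above a bulk contained in $[-\nu,\nu]$, the optimal number of queries per halving of the gap has order
$$\mathcal Q=\frac{\nu}{\mu}\min\Big\{m,\sqrt{L/\nu}\Big\}.\tag{1.1}$$
Thus low rank helps precisely when $\nu\ll L/m^2$. In that regime the size of the outliers disappears from the rate, although their eigenvectors may vary arbitrarily fast. For $\nu=L$, no method beats gradient descent by more than a constant factor, even at constant rank.

The closest lower bound is the $\Omega((L/\mu)\log(\Delta/\varepsilon))$ bound of Yue, Fang, and Lin [3] for first-order methods; see [4] for other Łojasiewicz exponents. The dimension of their instance grows with $L/\mu$ and the accuracy, and no rank restriction is imposed. Lower bounds in fixed dimension have been studied for finding stationary points [5–8]. On the algorithmic side, the nonconvex guarantees for spectral preconditioning [9, 10] and Hessian reuse [11, 12] assume a Lipschitz Hessian. The cutting-plane method of [13] adapts to low-dimensional structure in the observed gradients. We derive such structure from the pointwise spectrum alone.

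Several of our tools are classical. The algorithm combines proximal regularization [14], the serious and null steps of bundle methods [15], and a regularized form of the inscribed ellipsoid method [16]. Its analysis uses volumetric spanners obtained by maximizing a determinant [17, 18]. The lower bound starts from Vavasis's idea of a descending valley in a rising background [5], and from the maximum-of-coordinates functions of Nemirovski and Yudin [19].

Section 2 fixes the problem class and records the proximal baseline. Section 3 describes the method, and Section 4 analyzes it. Section 5 proves the matching lower bound, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 2. Preliminaries: PL functions with Hessian outliers

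### 2.1. Function class and oracles

**Definition 2.1.** Let $0<\mu\le\nu\le L$ and $m\ge1$. The class $\mathcal F$ consists of the functions $f\in C^2(\mathbb R^d)$ that attain their minimum $f_*$ and satisfy, at every point,
$$\|\nabla f\|^2\ge2\mu(f-f_*),\qquad-\nu I\preceq\nabla^2f\preceq LI,\qquad\lambda_{m+1}(\nabla^2f)\le\nu .$$
The last condition is void if $d\le m$.

An algorithm receives these parameters, a point $\theta_0$, a bound $\Delta\ge f(\theta_0)-f_*$, and an accuracy $0<\varepsilon\le\Delta/2$. It must output a point with $f-f_*\le\varepsilon$.

**Definition 2.2 (local oracle).** An oracle is *local* if it gives the same answer at $\theta$ for any two functions that agree near $\theta$.

Values, gradients, Hessians, and Nyström sketches are all local information.

### 2.2. The proximal baseline

For $a\in\mathbb R^d$, set
$$F_a(z)=f(z)+\nu\|z-a\|^2,\qquad\delta(a)=f(a)-\min F_a .$$
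Then $\nu I\preceq\nabla^2F_a\preceq3LI$ and $\lambda_{m+1}(\nabla^2F_a)\le3\nu$.

**Lemma 2.3.** *The minimizer $p$ of $F_a$ satisfies $\|p-a\|^2\le2\delta(a)/\nu$, and $f(a)-f_*\le7(\nu/\mu)\delta(a)$.*

*Proof.* Strong convexity gives the first bound, and hence $f(a)-f(p)\le3\delta(a)$. Since $\nabla f(p)=2\nu(a-p)$, the PL condition gives $f(p)-f_*\le4(\nu/\mu)\delta(a)$. ∎

The following is a standard consequence; compare [14].

**Proposition 2.4.** *For $f\in\mathcal F$, $O((\sqrt{L\nu}/\mu)\log(\Delta/\varepsilon))$ gradient queries suffice.*

*Proof.* Started at $a$, accelerated gradient descent satisfies $F_a(x_k)-F_a(p)\le6L\|a-p\|^2/(k+1)^2$ [20]. This is at most $\delta(a)/2$ for $k\ge5\sqrt{L/\nu}$. By Lemma 2.3, replacing $a$ with $x_k$ multiplies the gap by at most $1-\mu/(14\nu)$. ∎

This bound makes no use of $m$ and depends polynomially on $L$.

## 3. Cutting-plane method and curvature reuse strategy

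### 3.1. Regularized inscribed ellipsoids

The method maintains an anchor $a$, a target decrease $h>0$, and a finite family $\mathcal C$ of affine functions, called *cuts*. We write $v_\varphi$ for the gradient of a cut $\varphi$ and put
$$R^2=\frac{8h}{\nu},\qquad w^2=54m\nu h,\qquad\sigma^2=\frac{h^2}{\Lambda w^2},\qquad\Lambda=10^5 .$$
The *core* is the set $\{z:\|z-a\|\le R,\ \varphi(z)\le0\text{ for all }\varphi\in\mathcal C\}$.

When the core is nonempty, we minimize
$$\Phi(u,B)=\frac{\|u-a\|^2}{2\sigma^2}+\sum_{i=1}^d\omega\Big(\frac{b_i}{\sigma}\Big),\qquad\omega(s)=\frac{s^2-1}{2}-\log s,\tag{3.1}$$
subject to
$$\|u-a\|\le2R,\qquad\varphi(u)+\|B^\top v_\varphi\|\le1\quad(\varphi\in\mathcal C).$$
Here $B$ is invertible with singular values $b_i$. The problem is strictly feasible and coercive, so a minimizer exists. Replacing $B$ by $(BB^\top)^{1/2}$, we may take it positive definite, and over such matrices the problem is convex. Its value is denoted by $\Psi$.

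### 3.2. Reuse of the cuts

Whenever $a$ or $h$ changes, the cuts are kept but *relaxed*: every $\varphi$ is replaced by $(\varphi-12)/2$.

**Algorithm 1.** Set $a=\theta_0$, $h=\mu\Delta/(56\nu)$, and $\mathcal C=\emptyset$. While $56\nu h/\mu>\varepsilon$, do the following, and then return $a$.

1. If the core is empty, halve $h$ and relax the cuts.
2. Otherwise, solve (3.1) and query $f$ and $\nabla f$ at $x=(a+u)/2$.
   - *Serious step.* If $F_a(x)\le f(a)-h$, replace $a$ by $(a+x)/2$, evaluate $f(a)$, and relax the cuts.
   - *Null step.* If not, let $g=\nabla F_a(x)$ and $e=f(a)-F_a(x)-g^\top(a-x)\ge0$, and add the cut
$$\varphi(z)=1+\frac{g^\top(z-u)}{e+2h}.$$

An *epoch* is a maximal period during which $a$ and $h$ are fixed.

### 3.3. Remarks

The values $f(a)$ decrease monotonically. By (4.2) below, $B^{-2}$ equals $\sigma^{-2}I$ plus a positive semidefinite matrix built from the stored gradients. It plays the role of the preconditioner in [1]. The subproblem reduces to the span of those gradients, and we assume that it is solved exactly.

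## 4. Convergence analysis

We first show that approximate subgradients are controlled by a low-rank matrix. Let
$$\partial_h(a)=\{g:F_a(z)\ge f(a)+g^\top(z-a)-h\ \text{ for all }z\}.$$
This compact convex set contains $\nabla f(a)$.

**Lemma 4.1.** *There is a matrix $Z$ with at most $8m$ columns, all in $\partial_h(a)$, such that*
$$\|g\|_Z:=\big(g^\top(w^2I+ZZ^\top)^{-1}g\big)^{1/2}\le6t\qquad\text{for all }t\ge1,\ g\in\partial_{th}(a).\tag{4.1}$$

*Proof.* Put $k=m+1$. Maximize $8^{-s}\det(I+w^{-2}Z^\top Z)$ over matrices with $s\le4k$ columns $z_i\in\partial_h(a)$.

Suppose that $s=4k$. Deleting column $i$ multiplies the determinant by the $i$th diagonal entry of $(I+w^{-2}Z^\top Z)^{-1}$, so all these entries are at most $1/8$. Taking the trace shows that fewer than $k$ eigenvalues of $Z^\top Z$ are below $w^2$. Hence $\|Z^\top x\|\ge w\|x\|$ on a subspace of dimension $3k$.

Impose also the $2k$ conditions $(z_{2i-1}+z_{2i})^\top x=0$. On a remaining $k$-dimensional subspace,
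$$F_a(a+x)\ge f(a)-h+\|Z^\top x\|_\infty\ge f(a)-h+\beta\|x\|,\qquad\beta=\frac{w}{2\sqrt k}.$$
For $\ell=3.25\nu$ we have $\beta^2>2\ell h$. On the ball of radius $\beta/\ell$ in this subspace, $F_a(a+x)-\ell\|x\|^2/2$ is therefore larger on the boundary than at the center. At an interior minimizer, $\lambda_k(\nabla^2F_a)\ge\ell>3\nu$, a contradiction.

Thus $s<4k$. Appending $g\in\partial_h(a)$ multiplies the determinant by $1+\|g\|_Z^2$, so $\|g\|_Z\le3$. If $g\in\partial_{th}(a)$, then $g/t+(1-1/t)\nabla f(a)\in\partial_h(a)$, and (4.1) follows. ∎

The next two lemmas control the value $\Psi$.

**Lemma 4.2.** *If the core is nonempty after a null step, that step increases $\Psi$ by at least $1/32$.*

*Proof.* Normalize to $a=0$ and $\sigma=1$, so that $\Phi=\frac12\|u\|^2+\frac12(\|B\|_F^2-d)-\log|\det B|$. Let $(u,B)$ be the old minimizer, and set $n_i=Bv_i/\|Bv_i\|$ for its active cuts. The optimality conditions provide multipliers $\kappa_i\ge0$ with
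$$B^2+\sum_i\kappa_in_in_i^\top=I,\qquad\Big(u+\sum_i\kappa_iB^{-1}n_i\Big)^\top(u'-u)\ge0\quad(\|u'\|\le2R).\tag{4.2}$$

Let $(u',B')$ be feasible after the step. Multiplying $B'$ on the right by an orthogonal matrix, we may write $B'=B(I+E)$ with $I+E\succ0$. Put $\xi=B^{-1}(u'-u)$ and $\zeta=\|u'-u\|\le\|\xi\|$. Feasibility gives $s_i:=-n_i^\top\xi-n_i^\top En_i\ge0$. Expanding $\Phi$ and using (4.2), we obtain
$$\Phi(u',B')-\Phi(u,B)\ge\frac{\zeta^2}{2}+\big[\operatorname{tr}E-\log\det(I+E)\big]+\sum_i\kappa_is_i.\tag{4.3}$$
The bracket is at least $\|E\|_F^2/(2+2\|E\|_F)$. We may therefore assume $\zeta<1/4$ and $\|E\|_F<1/3$.

The new cut equals $1$ at $u$, and its gradient is nonzero because the core is nonempty. Its constraint gives $\|\xi\|\ge1-\|E\|_F$. By (4.2) and the Cauchy–Schwarz inequality,
$$\|\xi\|\sum_i\kappa_is_i\ge-\sum_i\kappa_is_i\,n_i^\top\xi\ge\|\xi\|^2-\zeta^2-\|\xi\|\,\|E\|_F .$$
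The last sum in (4.3) is thus at least $1-\zeta-2\|E\|_F>1/12$. ∎

**Lemma 4.3.** *Suppose that the core is nonempty. Let $M=\sum_{\varphi\in\mathcal C}v_\varphi v_\varphi^\top$, and let $r$ be the number of its eigenvalues exceeding $1/(4\sigma^2)$.*

(i) $\Psi\le R^2/(2\sigma^2)+\frac12\log\det(I+\sigma^2M)$.

(ii) *If $\Psi'$ is the value of a subproblem in the next epoch, then $\Psi\le\Psi'+2R^2/\sigma^2+5r$.*

*Proof.* Let $y$ be a core point. For (i), use the feasible pair $(y,(\sigma^{-2}I+M)^{-1/2})$.

For (ii), let $(u',B')$ attain $\Psi'$. Before relaxation, each $\varphi\in\mathcal C$ satisfies $\varphi(u')+\|B'v_\varphi\|\le14$. Let $\Pi$ project onto the eigenspaces of $M$ with eigenvalue at most $1/(4\sigma^2)$, so that $\sigma\|\Pi v_\varphi\|\le1/2$. The anchor moves by at most $R/2$, and hence
$$u=y+\frac{u'-y}{28},\qquad B=\frac{B'}{28}+\sigma\Pi$$
is feasible for the old problem.

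It remains feasible if the eigenvalues of $B$ are capped at $\sigma$. At most $r$ of them are then below $\sigma$, and those satisfy $b_i\ge b_i'/28$ in increasing order. Since $\sigma\le\sqrt2\,\sigma'$, for these indices
$$\omega(b_i/\sigma)\le\log(\sigma/b_i)\le\omega(b_i'/\sigma')+\tfrac12+\log(28\sqrt2)\le\omega(b_i'/\sigma')+5 .$$
The other eigenvalues contribute zero, and the center contributes at most $2R^2/\sigma^2$. ∎

**Theorem 4.4.** *For every $f\in\mathcal F$, Algorithm 1 returns a point with $f(a)-f_*\le\varepsilon$ after*
$$O\Big(m\,\frac{\nu}{\mu}\log\frac{\Delta}{\varepsilon}+m\log\frac{L}{\nu}\Big)$$
*evaluations of $f$ and $\nabla f$.*

*Proof.* We verify the cuts, count the epochs, bound a log-determinant, and then count the null steps.

**Step 1.** At a null step, $g^\top(u-a)>2(e-h)$, and convexity gives $g^\top(z-a)\le F_a(z)-f(a)+e$. The new cut therefore satisfies
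$$\varphi(z)\le\frac{F_a(z)-f(a)+4h}{e+2h}.\tag{4.4}$$
We claim that every stored cut satisfies
$$\varphi(z)\le2+4\|z-a\|^2/R^2\qquad\text{whenever }f(z)\le f(a).$$
For new cuts this follows from (4.4). When an epoch ends, $\|a'-a\|\le R/2$, $R'\le R$, and $f(a')\le f(a)$. Hence
$$\frac{\varphi(z)-12}{2}\le4\Big(\frac{\|z-a'\|^2}{R'^2}-1\Big)\qquad\text{whenever }f(z)\le f(a'),\tag{4.5}$$
which preserves the claim. It also shows that each epoch starts with its anchor in the core.

**Step 2.** Suppose that $\delta(a)\ge4h$. The point $z=a+4h(p-a)/\delta(a)$ has $F_a(z)\le f(a)-4h$ and $\|z-a\|\le R$. By (4.4) and (4.5), it lies in the core. So $h$ is halved only if $\delta(a)<4h$, and Lemma 2.3 gives the invariant
$$f(a)-f_*\le56\nu h/\mu .$$
This proves correctness.

Let $\delta_j$ be the decrease of $f(a)$ at the end of epoch $j$. A serious step has $\delta_j\ge h_j/2$. By the invariant,
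$$\sum_j\Big(1+\frac{\delta_j}{h_j}\Big)\le C\,\frac\nu\mu\log\frac\Delta\varepsilon.\tag{4.6}$$

**Step 3.** Choose $Z$ by Lemma 4.1 in each epoch. We claim that each column $z'$ of the next matrix $Z'$ satisfies
$$\|z'\|_Z\le13(1+\delta_j/h).\tag{4.7}$$
After a halving this is immediate.

After a serious step, put $\tilde g=z'+2\nu(a'-a)$. The affine function $l(z)=F_a(a')+\tilde g^\top(z-a')-h$ lies below $F_a$. Since $a'$ is the midpoint of $a$ and $x$,
$$l(a)=2l(a')-l(x)\ge f(a)-2\delta_j-2h .$$
Thus $\tilde g\in\partial_{2h+2\delta_j}(a)$. Now (4.7) follows from (4.1) and $2\nu\|a'-a\|\le w$.

For the analysis, maintain a matrix $\widehat M$, initially $\Lambda h^{-2}ZZ^\top$. At a null step, add $v_\varphi v_\varphi^\top$. At the end of an epoch, add $4\Lambda h'^{-2}Z'Z'^\top$ and then divide by $4$. In every epoch $\widehat M\succeq M+\Lambda h^{-2}ZZ^\top$. Adding $qq^\top$ therefore increases
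$$\Gamma=\log\det(I+\sigma^2\widehat M)$$
by at most $\log(1+h^2\|q\|_Z^2/\Lambda)$. This yields three estimates.

- At a null step, $g\in\partial_e(a)$, so $\|v_\varphi\|_Z\le6/h$ and $\Gamma$ increases by at most $36/\Lambda$.
- By (4.7), adding the columns of $Z'$ increases $\Gamma$ by at most $Cm(1+\delta_j/h_j)$.
- Dividing by $4$ and updating $\sigma$ decreases $\Gamma$ by at least $r\log(20/17)\ge r/7$. Here $r$ is as in Lemma 4.3 for the last subproblem of the epoch.

The initial columns have norm at most $\|\nabla f(\theta_0)\|+\sqrt{6Lh}\le\sqrt{8L\Delta}$. So the initial value is $\Gamma_0\le8m\log(1+9L/\mu)$.

**Step 4.** Stop at any moment when a subproblem is solved, after $n$ null steps and $k$ completed epochs. Lemma 4.2 applies to all but at most $k$ of the null steps. Sum over the epochs, using Lemma 4.3(ii) between epochs and Lemma 4.3(i) at the end. The total decrease of $\Gamma$ plus its final value equals $\Gamma_0$ plus its total increase. Since $R^2/\sigma^2=432\Lambda m$, we obtain
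$$\frac{n-k}{32}\le Cm(k+1)+35\Big(\Gamma_0+\frac{36n}{\Lambda}+Cm\sum_j\Big(1+\frac{\delta_j}{h_j}\Big)\Big).$$
The coefficient of $n$ on the right is below $1/64$. Together with (4.6) and $\log(L/\mu)\le\log(L/\nu)+\nu/\mu$, this proves termination and the stated bound. ∎

## 5. Lower bound

**Theorem 5.1.** *There are absolute constants $m_0,C_0,c>0$ with the following property. Let $d\ge m\ge m_0$ and $C_0\mu\le\nu\le L$. There is a distribution on functions $f\in\mathcal F$ with $f(\theta_0)-f_*\le\Delta$ such that:*

(i) *at every point, $\nabla^2f$ has rank at most $m$ and at most two negative eigenvalues;*

(ii) *every randomized algorithm making at most $c\,\mathcal Q\log(\Delta/\varepsilon)$ queries to a local oracle outputs a point with $f-f_*>\varepsilon$ with probability at least $4/5$.*

The construction has an integer parameter $T\ge1000$ and a large real parameter $N$. Its variables are a *time* $t\in\mathbb R$, a *position* $y=(y^1,y^2)\in\mathbb R^T\times\mathbb R^T$, and a vector $x\in\mathbb R^T$.

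We first build a landscape of nested wells. It descends with $t$ on the floor of the innermost well and rises with $t$ on every surrounding ledge. A deep well must be wide, and could be followed with long steps if it moved openly. Instead, it stays in place while a narrower well tours random stations inside it, and then leaves through the last station. Finally, we use $x$ to hide each lowest-level tour behind a lock that takes $\Omega(T)$ queries to open.

### 5.1. Moving wells

Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,1/2]$, $\psi=1$ on $[1,\infty)$, and $\psi'\ge\min\{\psi,1-\psi\}$. An example on $(1/2,1)$ is $\psi(s)=[1+\exp(\frac1{s-1/2}-\frac1{1-s})]^{-1}$.

At each time there is an ordered list of *wells*, with centers $o_j$, radii $r_j$, and weights $w_j\ge0$. The last well has index $*$, and its weight is determined by $\sum_jw_j=2t+12$. With $\psi_j=\psi(\|y-o_j\|/r_j)$, set
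$$\rho_0(t,y)=-t+\sum_jw_j\psi_j=t+12-\sum_jw_j(1-\psi_j).\tag{5.1}$$
For $t<0$ we use the following conditions, where $W_j=\sum_{i\ge j}w_i$ and dots denote time derivatives.

- **(W1)** The balls of all wells after well $j$ lie in the open ball of radius $r_j/2$ about $o_j$. As an exception, the last well may be concentric with its predecessor and no larger.
- **(W2)** $\|\dot o_j\|+|\dot r_j|\le C$ and $\|\ddot o_j\|+|\ddot r_j|\le C/r_j$.
- **(W3)** All weights except the last two are constant, and the second-to-last is nonincreasing. Moreover, $|\dot w_j|\le Cw_*/r_j$ and $|\ddot w_j|\le Cw_*/r_j^2$.
- **(W4)** $W_j(|t|+W_j)\le CNr_j^2$.

They are invariant when times, lengths, and weights are multiplied by a common factor.

**Lemma 5.2.** *Under (W1)–(W4), $\|\nabla\rho_0\|\ge c$ and $\|\nabla\rho_0\|^2+\rho_0\|\nabla^2\rho_0\|\le CN$.*

*Proof.* By (W1), the nonzero vectors $\nabla_y\psi_j$ point in the same direction. Let $g=\|\nabla_y\rho_0\|$. By (W2),
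$$\partial_t\rho_0=1-\sum_j\dot w_j(1-\psi_j)+O(g).$$
Recall that $\sum_j\dot w_j=2$ and that only $\dot w_*$ is positive. If $1-\psi_*\le1/(2\dot w_*)$, then $\partial_t\rho_0\ge1/2-Cg$. If $\psi_*\le1/(2\dot w_*)$, then $\partial_t\rho_0\le-1/2+Cg$. In the remaining case, $g\ge w_*/(2r_*\dot w_*)\ge c$.

For the upper bound, let $j$ be the first well with $\|y-o_j\|\ge r_j/2$. If there is none, then $\rho_0=-t$ locally. Otherwise $\rho_0\le|t|+W_j$, and by (W1) only wells of radius at least $r_j/2$ have locally nonconstant $\psi_i$. Conditions (W2) and (W3) give $\|\nabla\rho_0\|\le C(1+W_j/r_j)$ and $\|\nabla^2\rho_0\|\le CW_j/r_j^2$. Now apply (W4). ∎

### 5.2. Blocks and stages

To *split* the last well is to replace it by two coincident wells. The new last well receives weight $r_*$, and the *outer* well receives the rest. This does not change $\rho_0$. A *move* interpolates between two values of a parameter with coefficient $\psi(3s/2)$, where $s\in[0,1]$ is the elapsed fraction of its duration.

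Let $\ell_0$ be a sufficiently large absolute constant, and put $\ell_k=\ell_{k-1}^{1.01}$ and $\tau_k=\ell_k^{1.2}$.

**Blocks.** A *block of level $k\ge1$* receives a last well with center $o$, radius $r\in[\ell_k,\ell_{k+1}]$, and weight in $[r,\ell_k^{1.35}]$. It carries this well to a destination $o'$ with $\|o'-o\|\le\tau_k$.

The block draws *stations* $P_1,\dots,P_{J_k}$. The two halves of each $P_i-o$ are uniform in the ball of radius $\ell_k/8$ in $\mathbb R^T$, and all such draws are independent. It then runs six phases, in which every move has duration $\tau_k$.

1. Split the well, and shrink the new last well to radius $\ell_{k-1}$.
2. Carry the last well to $P_1,\dots,P_{J_k}$ in turn, by $J_k$ blocks of level $k-1$. For $k=1$, take $J_1=1$ and use a single move.
3. Reduce the weight of the outer well to zero, and delete it.
4. Move the first half of the center to that of $o'$.
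5. Move the second half of the center to that of $o'$.
6. Expand the radius to $r$.

A block of level 1, called a *leaf*, also pauses for time $\ell_1^{1.3}$ before phase 1 and after phase 6. The durations are thus
$$D_1=2\ell_1^{1.3}+6\tau_1,\qquad D_k=J_kD_{k-1}+5\tau_k,\quad\text{where }J_k=\lceil\ell_k^{1.3}/D_{k-1}\rceil .$$
Then $\ell_k^{1.3}\le D_k\le3\ell_k^{1.3}$. The recursion is legitimate because $\ell_{k+1}+2D_k\le\ell_{k-1}^{1.35}$ and $\ell_k\le\tau_{k-1}$. Since $\prod_k(1-5\ell_k^{-0.1})\ge1/2$, a block of level $k$ contains at least $D_k/(2D_1)$ leaves.

**Stages.** Assume $N\ge20D_2$, and let $K\ge2$ be maximal with $20D_K\le N$. Then $N\le60\ell_K^{1.313}$. Put
$$\gamma=\ell_K/\ell_{K+1},\qquad R_e=\gamma^e\ell_{K+1}/N .$$
On $[-5,-2]$ there is a single well with center $0$ and radius $1$. On $[-2,-1]$ it shrinks to radius $R_0$.

*Stage* $e\ge0$ starts at a time $t_e$ with $\gamma^e/2\le|t_e|\le\gamma^e$, where $t_0=-1$. It splits the last well, whose radius is $R_e$. The outer copy becomes *permanent well $e$*. The new last well shrinks to radius $R_{e+1}$ in time $\gamma^e\tau_K/N$.

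The stage then runs blocks of level $K$ until $|t|\le\gamma^{e+1}$. Their destinations are the stations of the stage, drawn as above about the center of permanent well $e$, with radius $R_e/8$. A block starting at time $t$ is scaled by the *unit* $\lambda=|t|/N$. In this unit, its radius lies in $[\ell_K,\ell_{K+1}]$, its weight lies between its radius and $3N/\gamma\le\ell_K^{1.35}$, and its displacement is at most $\ell_K^{1.02}$. So the block is legitimate.

We stop after
$$M=\Big\lfloor\frac{N\log(\Delta/\varepsilon)}{12D_K}\Big\rfloor\ge1$$
blocks of level $K$, at a time $t_{\rm end}$ in stage $\bar e$. All these times are deterministic. Each block, and each shrinking move of a stage, multiplies $|t|$ by at least $1-D_K/N$. The final time and the number $\mathcal L$ of leaves therefore satisfy
$$t_{\rm end}^2\ge\sqrt{\varepsilon/\Delta},\qquad\mathcal L\ge cN\log(\Delta/\varepsilon).\tag{5.2}$$

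Conditions (W1)–(W4) hold with constants independent of $\ell_0$, for the following reasons.

- After phase 1, and while the outer well exists, the later centers stay within $\sqrt2\sum_{j\le k}\ell_j/8\le\ell_k/4$ of $o$, and their radii are at most $\ell_{k-1}$. The same argument applies to permanent wells. This gives (W1).
- Each move lasts at least as long as the radii involved, and covers a distance at most a constant times its duration. This gives (W2).
- Outside phase 3, $\dot w_*=2$ and $w_*\ge r_*$. In phase 3, $w_*\ge\ell_k^{1.2}$, the two relevant radii are at most $\ell_k^{1.01}$, $|\dot w_j|\le C\ell_k^{0.15}$, and $|\ddot w_j|\le C\ell_k^{-1.05}$. This gives (W3).
- The two wells of a level-$k$ block have, in its unit, $W_j\le2\ell_k^{1.35}$ and $r_j\ge\ell_{k-1}$, while $|t|\le N$ and $N\ge\ell_k^{1.3}$. All other wells have $|t|+W_j\le C(N/\ell_K)r_j\le C\sqrt N\,r_j$. This gives (W4).

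### 5.3. Completion of the landscape

**Lemma 5.3.** *The construction extends to a smooth function $\rho$ on $\mathbb R^{1+2T}$, with minimum $\rho_*\in(0,|t_{\rm end}|/2]$, such that $F=\rho^2/N$ has the following properties.*

(i) $\|\nabla^2F\|\le C$ *and* $\|\nabla F\|^2\ge c(F-\min F)/N$.

(ii) *For $-1\le t\le t_{\rm end}$, we have $\rho\ge\rho_0$, with equality if $\|y\|\le1$, and $\|\nabla\rho\|\ge c_0$. The constant $c_0\in(0,1]$ is independent of $\ell_0$.*

(iii) *For fixed $t$, the function $F$ is locally a nondecreasing function of the distance from $y$ to some point.*

*Proof.* For (i), it suffices to show that
$$\|\nabla\rho\|^2+\rho\|\nabla^2\rho\|\le CN,\qquad\rho^2\|\nabla\rho\|^2\ge c(\rho^2-\rho_*^2).\tag{5.3}$$
Lemma 5.2 covers the middle range of times, so we treat the two ends.

**Step 1 (late times).** Let $s=R_{\bar e+1}$. Pause until $t=-3s$, and split the last well, creating permanent well $\bar e+1$.

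Fix a smooth $w\ge0$ with $w(t)=2t+7$ on $[-3,-1]$ and $w=0$ on $[1,\infty)$, such that $\dot w-1$ has exactly one zero, which is simple and lies in $(-1,0)$. Fix a smooth $\bar\psi$ equal to $r^2$ near $0$ and to $1$ on $[1,\infty)$, with $\bar\psi'>0$ on $(0,1)$. Let $\psi^t$ move from $\psi$ to $\bar\psi$ during $[-2,-1]$, and put $V(t,r)=w(t)(1-\psi^t(r))$.

For $t\ge-3s$, replace the term $w_*(1-\psi_*)$ in the right-hand formula of (5.1) by $sV(t/s,\|y-o_*\|/s)$. In the same formula, reduce the weight of permanent well $e$ to zero during $[\gamma^{e-1}/2,\gamma^{e-1}]$. For $t\ge s$ we then have $\partial_t\rho_0\ge1$.

On $[-3s,s]$, in units of $s$, the landscape is $U=t+7-V$ plus the static terms $w_e\psi_e$. The function $U$ has exactly one critical point. It is a nondegenerate minimum at $r=0$, with value in $(0,1]$. Compactness in $(t,r)$ gives $\|\nabla U\|^2\ge c(U-\min U)$, and $\|\nabla U\|\ge c$ for $r\ge1/2$. The static terms vanish for $r\le1/2$ and never oppose $\nabla_yU$. This proves the second bound in (5.3), with $\rho_*=s\min U$.

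For the first bound, let $e$ be the last surviving permanent well whose ball contains $y$. If there is none, $\rho_0$ is locally affine. Otherwise the value, gradient, and Hessian of $\rho_0$ are at most $C\gamma^{e-1}$, $C\gamma^{e-1}/R_e$, and $C\gamma^{e-1}/R_e^2$, respectively. This suffices because $\gamma^{e-1}/R_e=N/\ell_K\le\sqrt N$.

**Step 2 (early times and distant positions).** Let
$$q(t,y)=4\big(\sqrt{t^2+4\|y\|^2}-2t-8\big).$$
Fix a smooth convex $\Theta$ with $\Theta(z)=1$ for $z\le0$ and $\Theta(z)=z$ for $z\ge2$. Set $\rho=\rho_0\,\Theta(q/\rho_0)$ for $t\ge-5$, and $\rho=q$ for $t\le-4$. The two definitions agree on $[-5,-4]$, where $q\ge16\ge2\rho_0$.

For $t\ge-2$, all wells lie in $\{\|y\|\le1\}$, where $q\le0$. On $\{q>0\}$, the function $\rho_0$ is therefore either $t+12$ or the fixed initial well. On this set, $\|\nabla^2q\|\le C/\|(t,y)\|$ and $\rho\le C\|(t,y)\|$, which gives the first bound in (5.3).

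Next, $\nabla\rho=\alpha\nabla\rho_0+\beta\nabla q$ with $\alpha,\beta\ge0$ and $\alpha+2\beta\ge1$. If $q>0$ and either $t\le-4$ or $\|y\|\le1/2$, then $\partial_t\rho\le-1$. Elsewhere on $\{q>0\}$, the radial derivative of $\rho_0$ is nonnegative and that of $q$ is at least $c$. Hence $\|\nabla\rho\|\ge\max\{c\beta,c\alpha-C\beta\}$, which is bounded below by a positive constant.

Finally, (iii) follows from (W1) and the radial symmetry of both modifications. ∎

### 5.4. Locks

Let $p=2T$, and let $\eta>0$ be the smallest unit of any block. Put
$$H=16\tau_1,\qquad\epsilon_0=\frac{c_0}{1000H},\qquad\bar H=3H+\frac1{\epsilon_0},$$
$$G(x)=\epsilon_0\big(\|x\|^2+\|(\eta,X)\|_p^2-\eta^2\big),\qquad X=\sqrt T\,x .$$
The function $G$ is smooth, has minimum $G(0)=0$, and satisfies $2\epsilon_0I\preceq\nabla^2G\preceq CT^2I$. Outside the time intervals of the leaves, we define $f=F+G$.

Inside a leaf, we use the smoothed maximum
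$$S(z)=\min_s\Big\{s+\frac{T^2}{3}\sum_i(z_i-s)_+^3\Big\}+\frac2{3T}.$$
It is convex and $C^2$. Its partial derivatives $T^2(z_i-s)_+^2$ sum to one, and $\max z\le S(z)\le\max z+1$. Call an argument *active* if it is within $1/T$ of the maximum. Inactive arguments can be deleted locally, and $S(z)=\max z$ if only one argument is active. Differentiating the optimality condition gives, for any real $\bar v$,
$$v^\top\nabla^2S\,v\le2T\sum_{i\text{ active}}(v_i-\bar v)^2.\tag{5.4}$$

Measure $t,y,x,\rho,\eta$ in the unit $\lambda$ of the leaf, and $f,F,G$ in units of $\lambda^2$. Hessians and the PL inequality are unchanged. Now $N/2\le|t|\le N$ and $\eta\le1$. With $F_0=t^2/N$, we have
$$\|\nabla F\|\ge2c_0\rho/N\ge c_0,\qquad F-F_0\ge\rho-|t|\ge0,\qquad\epsilon_0(\|X\|_\infty^2-1)\le G\le3\epsilon_0\|X\|_\infty^2 .$$

Each leaf has its own *key*, consisting of independent pairs $(\xi_k,\beta_k)$, $k\le T$, uniform on $\{\pm1\}\times\{1/T,2/T,\dots,1\}$. Fix a smooth $\alpha(t)\in[-\bar H,H]$ with $|\dot\alpha|\le c_0/4$ and $|\ddot\alpha|\le1$. It equals $H$ during phases 1–6 and $-\bar H$ near both ends of the leaf. The pauses allow this because $\bar H=O(\tau_1)$ uniformly in $\ell_0$. Define
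$$f=S(A_1,A_2,A_3,B_1,\dots,B_T),$$
where
$$A_1=F+G,\quad A_2=F+\alpha+H,\quad A_3=F_0+\alpha+G,\quad B_k=F_0+\alpha+2H+\xi_kX_k+\beta_k .$$

We have $B_k\le A_3+\bar H-2$, and direct comparisons give the following.

- **(L1)** If $\alpha=-\bar H$, only $A_1$ is active. If $F-F_0\ge H+\bar H$, then $A_3$ and all $B_k$ are inactive.
- **(L2)** If $B_k$ is active, then $\xi_kX_k\ge-H-2$. If $A_3$ is active, then $G\ge H-1$.
- **(L3)** If $G$ exceeds a suitable constant $C_1$, only $A_1$ and $A_3$ can be active.

In particular, $f$ is $C^2$, $f\ge F+G$, and $f_*=\rho_*^2/N$.

**Lemma 5.4.** *There is an absolute constant $C_*$ such that, for all stations and keys,*
$$-C_*I\preceq\nabla^2f\preceq C_*T^2I,\qquad\|\nabla f\|^2\ge\frac{2(f-f_*)}{C_*N}.$$
*Moreover, $\nabla^2f$ has at most two negative eigenvalues.*

*Proof.* Outside the leaves, the claims follow from Lemma 5.3. Consider a point in a leaf, and let $p_1,p_2,p_3,\pi_1,\dots,\pi_T$ be the partial derivatives of $S$. Put $\pi=\sum_k\pi_k$.

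**Step 1.** The Hessian of $f$ is a convex combination of the Hessians of the arguments, plus a positive semidefinite term from $\nabla^2S$. This gives the lower bound. By Lemma 5.3(iii), $\nabla^2f$ is positive semidefinite on the subspace orthogonal to the time direction and one radial direction. So it has at most two negative eigenvalues.

If $A_3$ or some $B_k$ is active, then $F-F_0\le C$ by (L1). This function is nonnegative nearby and has bounded Hessian, so its gradient is also at most $C$. If $A_2$ or some $B_k$ is active, then $G\le C_1$, so $\|\nabla G\|^2\le CT$.

Apply (5.4) along a unit direction. If some $B_k$ is active, let $\bar v$ be the derivative of $F_0+\alpha$. Otherwise, let it be the derivative of any active argument. The sum in (5.4) is at most $CT$ in both cases, which proves the upper bound.

**Step 2.** If $p_3+\pi\le c_0/16$, then
$$\|\nabla_{t,y}f\|\ge\tfrac{15}{16}\|\nabla F\|-\tfrac{c_0}{4}-\tfrac{c_0}{8}\ge\tfrac12\|\nabla F\|.$$
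Otherwise $F\le CN$ by (L1), and we show that $\|\nabla_xf\|\ge c$. With $\mathcal N=\|(\eta,X)\|_p$, we have
$$\frac{\partial G}{\partial X_k}=2\epsilon_0X_k\Big(\frac1T+\Big(\frac{|X_k|}{\mathcal N}\Big)^{p-2}\Big),\qquad\sum_k\Big(\frac{|X_k|}{\mathcal N}\Big)^{p-2}\le T^{2/p}\le2 .$$

Suppose that $\pi\ge c_0/32$. Differentiate along the vector with entries $\xi_k/\sqrt T$ for active $B_k$ and zero elsewhere. By (L2),
$$\|\nabla_xf\|\ge\pi-6\epsilon_0(H+2)\ge c_0/64 .$$

Suppose instead that $p_3\ge c_0/32$. Then $G\ge H-1$, so $\|X\|_\infty\ge2(H+2)$. Let $\mathcal I=\{k:|X_k|>H+2\}$. These coordinates carry at least half of $\mathcal N^p$, since $(T+1)2^{-p}\le1/2$. Differentiate along the vector with entries $x_k/\|X\|_\infty$ on $\mathcal I$ and zero elsewhere. By (L2), no active $B_k$ decreases in this direction. Hence
$$\|\nabla_xf\|\ge p_3\epsilon_0\|X\|_\infty\ge c .$$

In all cases, $\|\nabla f\|^2\ge cF/N$, and $F\ge N/4$. If $G>C_1$, then also $\|\nabla_xf\|^2=\|\nabla G\|^2\ge4\epsilon_0G$. Since $f\le F+G+C$, the PL inequality follows. ∎

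We next bound the information that queries reveal about a key. A *slot* is a triple $(k,\xi,\beta)$, with value $\xi X_k+\beta$. *Inspecting* it reveals whether $(\xi_k,\beta_k)=(\xi,\beta)$. If so, the inspection succeeds and $k$ is *exposed*.

A *probe* at $X$ inspects the uninspected slots of unexposed indices in decreasing order of value, until the first success, say at value $\zeta$. It then inspects those remaining with value at least $\zeta-1/T$. The lock *opens* if there is no success or if $\zeta\le0$. If it stays closed, then $\max_k(\xi_kX_k+\beta_k)>0$ and every unexposed $B_k$ is inactive.

**Lemma 5.5.** *A lock opens within $q$ adaptive probes with probability at most $12q/T$.*

*Proof.* Each inspection succeeds with conditional probability at least $1/(2T)$. A probe makes at most $4T$ inspections after its first success. So the expected total number of inspections is at most $6Tq$.

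An inspection of an index with fewer than $T$ earlier inspections succeeds with probability at most $1/T$. The expected number of indices that are either exposed or inspected at least $T$ times is therefore at most $12q$. When the lock opens, all $T$ indices have this property, because each has at least $T$ slots of positive value. Markov's inequality completes the proof. ∎

### 5.5. Counting the queries

We give the algorithm extra information by maintaining a *current leaf* $b_1$, initially the first one. Let $b_2,\dots,b_K$ be the blocks containing it, and let $b_{K+1}$ be its stage. From now on, stages count as blocks of level $K+1$.

The algorithm is told the stations, destinations, and keys of all blocks completed by the start of $b_1$. These determine $f$ up to that time, as well as the centers of the outer wells of $b_1,\dots,b_{K+1}$.

The *cross* of a station $P$ is
$$\{y:\|y^1-P^1\|\le r\ \text{ or }\ \|y^2-P^2\|\le r\},$$
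where $r$ is the radius of the well carried to $P$. For a station of a level-$k$ block, a fixed $y$ lies in the cross with probability at most $2(8\ell_{k-1}/\ell_k)^T$.

A *round* processes a query $(t,y,x)$ as follows. We probe the lock of $b_1$ at $X$, measured in the unit of $b_1$. We say that $b_k$ is *hit* if $y$ lies in the cross of one of its unrevealed stations.

**Lemma 5.6.** *If no block is hit and the lock stays closed, the revealed data determine $f$ near the query. Moreover, $f-f_*\ge3t_{\rm end}^2/(4N)$ at the query.*

*Proof.* Through phase 4, the wells of a block lie in $\{\|y^2-o^2\|\le r\}$. Afterwards they lie in $\{\|y^1-o'^1\|\le r\}$. This has three consequences.

- In phases 3 and 4 of $b_k$, its last well lies in the cross of its last station.
- From phase 5 of $b_k$ through the remaining sub-blocks of $b_{k+1}$, all wells inside the outer well of $b_{k+1}$ lie in crosses of unrevealed stations of $b_{k+1}$.
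- After the current stage, all later wells, including the modification $V$, lie in the cross of the last station of that stage.

Thus $\rho$ is determined near the query, except possibly in phase 2 of $b_1$ within distance $\ell_1/2$ of its outer center, in its unit.

In that exceptional region, $\rho-|t|\le5\tau_1$, so $F-F_0\le H-2$, while $\alpha=H$. Hence $A_1\le A_3-2$. Since the lock is closed, also $A_2\le\max_kB_k-2$. So $f$ does not depend locally on $F$ there.

The unexposed part of the current key is irrelevant. If $t$ belongs to a later leaf, then $y$ is outside the wells of that leaf. Their total weight is at least $2\tau_2\ge H+\bar H$ in its unit, so its key is irrelevant by (L1).

Finally, $\rho\ge|t_{\rm end}|$ for $t\le t_{\rm end}$. For later $t$, only permanent wells $0,\dots,e$ can contain $y$, where $e$ is the current stage. Their total weight is at most $2t_e+12$, so $\rho\ge t-2t_e\ge|t_{\rm end}|$. Now use $f\ge F$ and $\rho_*\le|t_{\rm end}|/2$. ∎

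*Proof of Theorem 5.1.* Fix the random seed of the algorithm. Suppose that it makes $Q$ queries, and treat its output as one further query.

If Lemma 5.6 applies in a round, we answer the query. Otherwise we advance the current leaf past the largest block hit, or by one leaf if only the lock opened. We then process the same query again. The game ends when the last leaf is passed, so the number of rounds satisfies $\mathcal R\le Q+1+\mathcal L$.

**Step 1.** Call a hit on a block with $n$ leaves *early* if it occurs in the first $Tn$ rounds spent in that block.

Fix one station, and condition on all other independent draws. Until this station is hit or revealed, the game coincides with the game in which all tests of its cross are declared negative. The queries of that game do not depend on the station.

A level-$k$ block has at most $\ell_k^2$ stations and at most $\ell_k^2$ leaves. For a stage, this follows from the bound $2N\log(1/\gamma)$ on its number of leaves. A union bound therefore gives an early-hit probability of at most
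$$2T\ell_k^4\,(8\ell_{k-1}^{-0.01})^T\le\ell_{k-1}^{-4}.$$
For large $\ell_0$, these probabilities sum to at most $0.04$ over all levels.

Call the opening of a lock *early* if it occurs within $T/200$ rounds in its leaf. By Lemma 5.5, this has probability at most $0.06$.

Each leaf thus opens early, or lies in a block hit early, with probability at most $0.1$. By Markov's inequality, with probability at least $4/5$ this happens to at most half of the leaves.

**Step 2.** Suppose that this event occurs and that the game ends. Each of the other leaves either opened late or lies in a block hit late. The maximal blocks hit late are disjoint, so together they contain at most $\mathcal R/T$ leaves. At most $200\mathcal R/T$ locks open late. Hence $\mathcal L/2\le201\mathcal R/T$, and
$$Q\ge(T/402-2)\mathcal L\ge cTN\log(\Delta/\varepsilon).$$
With fewer queries, the game does not end on this event, so Lemma 5.6 applies to the output. By (5.2), its gap is at least
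$$\frac{3\sqrt{\varepsilon/\Delta}}{4N}>\frac{\varepsilon}{\Delta N}.$$
The gap at the starting point $(-1,0,0)$ is at most $1/N$.

**Step 3.** Take $m_0=3001$ and set
$$\nu'=10^{-6}\nu,\qquad N=\frac{\nu'}{C_*^2\mu},\qquad T=\Big\lfloor\min\Big\{\frac{m-1}{3},\,1000\sqrt{L/\nu}\Big\}\Big\rfloor .$$
Choose $C_0$ so that $N\ge20D_2$. Multiply $f$ by $\nu'/C_*$. Then apply $f\mapsto s^2f(\cdot/s)$, with $s$ chosen so that the initial gap bound becomes $\Delta$, and translate the starting point to $\theta_0$. Extend $f$ to be constant in the remaining variables.

By Lemma 5.4, the resulting function lies in $\mathcal F$ and satisfies (i), since $3T+1\le m$. Finally, $TN\ge c\,\mathcal Q$. ∎

Combining Proposition 2.4 with Theorems 4.4 and 5.1 gives the characterization announced in Section 1.

**Corollary 5.7.** *Let $d\ge m\ge m_0$ and $C_0\mu\le\nu\le L$.*

(i) *The query complexity of $\mathcal F$ lies between*
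$$c\,\mathcal Q\log\frac\Delta\varepsilon\qquad\text{and}\qquad C\Big(\mathcal Q\log\frac\Delta\varepsilon+m\log\frac L\nu\Big).$$
*This holds for deterministic and randomized methods, for every local oracle that includes values and gradients, and also on the subclass of Hessian rank at most $m$.*

(ii) *If $L\ge C_0\mu$, the complexity of minimizing $L$-smooth, $\mu$-PL functions of Hessian rank at most $m_0$ is $\Theta((L/\mu)\log(\Delta/\varepsilon))$. Gradient descent attains this bound.*

**Remark 5.8.** An iteration of N-RSAV, or of its adaptive variant, uses local information at a bounded number of points. Part (ii) therefore bounds their worst-case iteration counts from below, for every rank, step size, and reuse rule. Applying (ii) with $Lm_0^{-\alpha}$ in place of $L$ also shows that a pointwise decay $Lj^{-\alpha}$ of the Hessian singular values improves the PL rate by at most a factor depending on $\alpha$.

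## 6. Conclusion

We have determined the optimal linear rate for PL functions with $m$ Hessian outliers above a bulk in $[-\nu,\nu]$. If $\nu\ll L/m^2$, reusing curvature information gives a rate independent of the size of the outliers, and gradients suffice to achieve it. If the negative curvature is comparable to $L$, constant rank and exact Hessians give no acceleration, even with only two negative eigenvalues. An explanation of the nonconvex speedups observed in [1] must therefore use more than the PL condition, low rank, and the scarcity of negative eigenvalues.

The results have several limitations. They count queries only, the constants are large, and Algorithm 1 stores all of its cuts. The hard functions have no uniform Lipschitz bound on the Hessian, so they do not restrict methods that assume one. We have not determined the smallest admissible $m_0$, or the optimal rate when the positive part of the bulk extends far beyond $\nu$. It also remains open whether a method with $O(md)$ memory, such as a Nyström scheme, can attain (1.1).
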